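# Large harmonic networks are universal reservoir computers with fluctuation encoding but not with displacement encoding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gaussian reservoir computing is universal when the outputs of many separately driven oscillator networks are combined. We ask whether one network, with one input oscillator and a fixed clock, becomes universal merely by growing. We first prove a sharp sampling theorem: if inputs arrive at or above the Nyquist rate of the network, it has the echo state property exactly when it has no dark mode. Above this rate, the answer depends on the encoding. With any continuous encoding into displacements, even the latest input cannot be recalled beyond an accuracy independent of the network size, whatever is measured on the reservoir. With thermal encoding, every growing sequence of networks with no dark modes, bounded frequencies and input coupling bounded below is universal, for all but countably many clock periods. The same holds for weakly modulated squeezed vacuum. The encoding therefore decides whether size can replace design.

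## I. INTRODUCTION

Reservoir computing (RC) processes a time series by feeding it to a dynamical system and training only a readout. Its appeal for hardware is that the system need not be designed for the task. Universality theorems guarantee that every fading memory functional [1] can be approximated, but they usually do so by choosing the system after the task is known. This is the case for linear reservoirs with polynomial readouts [2], echo state networks [3] and simple cycle reservoirs [4].

Nokkala *et al.* [5] introduced RC with a quantum harmonic network in which one oscillator, the ancilla, is periodically reset to a Gaussian state carrying the input. They proved universality for polynomial combinations of many networks, each with its own ancilla, and noted that this holds for first moments as well as for fluctuations. For a single network they found a quantitative difference, with fluctuations giving a larger capacity. They also reduced the echo state property (ESP) to a spectral radius condition, which they checked numerically for each network and clock period.

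This leaves a natural question. If the ancilla, the clock and the encoding stay fixed, does adding oscillators make the network universal? For example, is a long enough uniform chain a universal reservoir?

The closest later result is due to Ehlers *et al.* [6], who prove universality for a single coherently driven linear multimode device. Their theorem uses an engineered spectrum and a clock period that grows with the required accuracy. Soh [7] proves universality for a squeezing loop over families of masks and squeezing strengths. On the negative side, Refs. [8,9] establish limitations of Gaussian reservoirs with linear readouts, which leave nonlinear readouts unconstrained.

Here we answer the question for networks of arbitrary topology that are sampled above their Nyquist rate. This first requires a stability condition valid at all sizes, which is not automatic because resetting a spring-coupled oscillator can pump energy into the network. We then show that displacements leave an error floor for every readout, while fluctuations give universality with no design of the network.

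## II. RESULTS

Section II A fixes the model and Sect. II B determines when it forgets its initial state. Sections II C and II D treat the two kinds of encoding. Complete proofs are given in Methods.

### A. The model

Following Ref. [5], we take $N=n+1\ge2$ oscillators with

$$H=\tfrac12\,p^\top p+\tfrac12\,q^\top Vq,\qquad V=\begin{pmatrix}V_R&-g\\-g^\top&V_A\end{pmatrix}>0 .$$

The last oscillator is the ancilla, and $g\in\mathbb R^n$ couples it to the reservoir. The spring networks of Ref. [5] have $V=\operatorname{diag}(\omega_i^2)+L$, with $L$ a weighted graph Laplacian. The normal frequencies $\Omega_k$ are the eigenvalues of $\Omega=\sqrt V$. During one clock period $t>0$, the vector $(q,p)$ evolves by

$$S=\begin{pmatrix}\cos\Omega t&\Omega^{-1}\sin\Omega t\\-\Omega\sin\Omega t&\cos\Omega t\end{pmatrix}.$$

We write $A$, $B$ and $D$ for the reservoir-to-reservoir, ancilla-to-reservoir and ancilla-to-ancilla blocks of $S$. Thus $A$ is $2n\times2n$ and $D$ is $2\times2$.

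An input history is $s=(s_0,s_1,\dots)\in\mathcal U=[-1,1]^{\mathbb N}$, where $s_j$ was injected $j$ steps ago. Injection resets the ancilla to a Gaussian state with mean $\xi(s_j)$ and covariance $\sigma_A(s_j)$. ESP and fading memory hold exactly when the spectral radius satisfies $\rho(A)<1$ [5]. The reservoir state is then Gaussian, with mean and covariance

$$\bar x(s)=\sum_{j\ge0}A^jB\,\xi(s_j),\qquad \sigma(s)=\sum_{j\ge0}A^jB\,\sigma_A(s_j)B^\top(A^\top)^j .\tag{1}$$

The output is a function of this state. The targets are the fading memory functionals, that is, the functions on $\mathcal U$ that are continuous in the product topology [3]. Errors are measured uniformly over $\mathcal U$.

We compare two kinds of encoding.

- A *displacement encoding* has constant $\sigma_A$ and any continuous $\xi$. Examples are the amplitude and the phase of a coherent state $|\alpha\rangle$.
- A *linear fluctuation encoding* has $\xi=0$ and $\sigma_A(x)=\sigma_0+x\Sigma$ with $\Sigma\neq0$. Examples are the thermal encoding $n_{th}=x+1$ and squeezed vacuum attenuated with transmissivity $(x+1)/2$.

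A *dark mode* is an eigenvector of $V$ that vanishes on the ancilla. We call a network *bright* if it has no dark mode. Every chain driven from one end is bright, because an eigenvector that vanishes at the end vanishes at each following site.

### B. A sampling theorem for the echo state property

A dark mode evolves freely and forces $\rho(A)\ge1$. This accounts for the failures observed in Ref. [5] for uniform complete graphs and for odd chains driven from the middle. At or above the Nyquist rate there is no other obstruction.

**Sampling Theorem.**

*(i) If $t\,\Omega_{\max}\le\pi$, then $\rho(A)<1$ if and only if the network is bright. This also holds when several oscillators are reset, a mode being dark if it vanishes on all of them.*

*(ii) The constant $\pi$ is optimal. For every $\Theta>\pi$, there are a bright spring network and a period $t$ with $t\,\Omega_{\max}<\Theta$ and $\rho(A)>1$.*

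*(iii) Suppose that in a bright network $e^{i\Omega_jt}=e^{i\Omega_kt}$ for some $j\ne k$, and that this eigenvalue of $S$ has multiplicity exactly two. Then $\rho(A)>1$.*

Part (i) needs neither weak coupling nor the rotating-wave approximation. The chain of Ref. [5], with on-site frequency $0.25$ and couplings $0.1$, has $\Omega_{\max}^2<0.4625$ at every length. It therefore has ESP at every length for all $t\le4.6$.

Part (iii) shows what goes wrong with a slow clock. A bright network with rationally independent frequencies becomes an amplifier whenever $t$ is a multiple of one of its beat periods.

The proof of (i) shows that all modes are damped at order $t^4$ for small $t$, and that no eigenvalue of $A$ can reach the unit circle while $t\,\Omega_{\max}\le\pi$.

### C. Displacements leave an error floor

However large the network is, the product of the eigenvalues of $A$ is fixed by a $2\times2$ matrix.

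**Lemma 1.** *For every $t$ we have $\delta:=\det A=\det D$. If $t\,\Omega_{\max}\le\Theta<\pi$, then*

$$\cos^2\frac{(\Omega_{\max}-\Omega_{\min})t}{2}\;\le\;\delta\;\le\;1-c_\Theta\,t^4\|g\|^2,\tag{2}$$

*where $c_\Theta>0$ depends only on $\Theta$.*

A growing network thus shares a bounded amount of damping among more and more modes. Old inputs persist, and they can imitate a change in the latest one.

**No-go Theorem.** *For every displacement encoding there is a nondecreasing function $E:(0,1]\to(0,1]$ with the following property. For any network and period with $\rho(A)<1$ and $\delta\ne0$, two histories $s,s'$ produce the same reservoir state although*

$$|s_0-s_0'|\ge2E(|\delta|).$$

*One may take $E(x)=x$ when $\xi$ is affine, as in amplitude encoding. For the phase encoding $\arg\alpha=\gamma s_j$ with $0<\gamma\le\pi/2$, one may take $E(x)=2x/\pi$.*

*Consequently, for any $\Theta<\pi$, every network with ESP and $t\,\Omega_{\max}\le\Theta$ has error at least $E(\cos^2(\Theta/2))$ on the task $F(s)=s_0$.*

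The two density operators coincide, so no measurement on any number of copies of the reservoir can help. For the chain above, with amplitude encoding and $t\le4.6$, the error is at least $0.3$ at every length.

The obstruction also reaches slow clocks. For growing pieces of a fixed lattice with bounded $V$, the block $D(t)$ converges locally uniformly in $t\in\mathbb C$. Its determinant tends to an entire function equal to $1$ at $t=0$. Outside the discrete set of zeros of that function, large pieces either lack ESP or have an error floor.

### D. Universality from fluctuations

**Universality Theorem.** *Fix a linear fluctuation encoding and a countable family of bright networks with $\Omega_{\max}\le\bar\Omega$ and $\|g\|\ge g_0>0$. For all but countably many $t\in(0,\pi/\bar\Omega)$, the following hold.*

*(i) Each member has, for every delay $j$, an affine readout $L_j$ with*

$$\sup_{s\in\mathcal U}\big|L_j(\sigma(s))-s_j\big|\le C\,4^j\,e^{-c\,n^{1/4}},\tag{3}$$

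*where $C,c>0$ depend only on $t$, $\bar\Omega$ and $g_0$.*

*(ii) For every fading memory functional $F$ and every $\varepsilon>0$, there is $n_0$ such that every member with $n\ge n_0$ has a polynomial readout $h$ with $\sup_{s}|h(\sigma(s))-F(s)|<\varepsilon$. The degree of $h$ is bounded in terms of $F$ and $\varepsilon$ alone.*

*Statement (ii) also holds, outside a countable set of periods, for squeezed vacuum encoded in its strength, $r=r_0+\gamma s_j$, or in its phase, $\varphi=\gamma s_j$ at $r=r_0$. Here $r_0>0$ is fixed, and the gain $\gamma>0$ must be small enough, depending on the network, $F$ and $\varepsilon$.*

In particular, at the same period, the long chains that cannot recall a displacement approximate every fading memory task when the input is thermal.

The reason is that covariances evolve with the products $\lambda_a\lambda_b$ of eigenvalues of $A$. Counted with multiplicity, their total damping is $2n+1$ times that of the first moments. This helps only if enough products are distinct and excited by the input, which is not evident. For equally spaced frequencies, there are only $O(n)$ distinct products at first order in $t$. The next lemma shows that the resets always lift enough of this degeneracy.

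**Lemma 2.** *Fix a bright network and a real symmetric $\Sigma\ne0$. For all but countably many $t$:*

*(a) the eigenvalues $\lambda_1,\dots,\lambda_{2n}$ of $A$ are distinct;*

*(b) any $m$ of them have at least $m^{4/3}/2$ distinct pairwise products, squares included;*

*(c) the left eigenvectors satisfy $\ell_a^\top B\Sigma B^\top\ell_b\ne0$ for all $a,b$.*

If two histories give the same covariance, the generating function of their difference vanishes at all these products. Lemmas 1 and 2 supply so many zeros that its first Taylor coefficients must be very small. Duality then gives Eq. (3).

## III. DISCUSSION

When many separately driven networks can be combined, displacement and fluctuation encodings are both universal [5]. With one ancilla and a fixed clock they separate. The positive result applies to every family satisfying the stated bounds, whether ordered or disordered, with no arithmetic condition on its spectrum. The negative result applies to every readout of the reservoir state. The separation is classical, since thermal states suffice.

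The results are consistent with Ref. [6]. That work also observes that a fixed amount of damping is shared among the modes, and overcomes it by lengthening the clock period. The No-go Theorem shows that, in the present model, size alone cannot overcome it. Part (iii) of the Sampling Theorem shows that lengthening the period can itself destroy ESP when counter-rotating terms are kept.

The Sampling Theorem is also a statement about collision models. Criteria of dark-state type for locally induced relaxation go back to Burgarth and Giovannetti [10], who use a product state preserved by the dynamics. Spring coupling provides no such state, and in the limit of fast collisions it heats without damping [11,12]. We find that the damping which appears at fourth order persists up to the Nyquist limit.

Several tools are borrowed. The link between Blaschke products and completeness of exponentials is classical [13] and is familiar in system identification [14]. We use Hopf's chord theorem [15], the counting argument of Szemerédi's cube lemma [16], and the phase monotonicity behind the Hermite–Biehler theorem. Excluding resonances by analyticity in one parameter also appears in Ref. [6].

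Three limitations remain. First, as in Ref. [5], universality refers to exact expectation values, and we do not bound the readout weights or the number of measurements. Second, pure squeezed encodings are covered only at small gain, and a gain independent of the size remains open. Third, the rate in Eq. (3) may not be optimal. Methods C gives the lower bound $\delta^{2n+1}$ for $j=0$, so the best possible exponent lies between $n^{1/4}$ and $n$.

## IV. METHODS

### A. Spectral formulas and proof of Lemma 1

Let $w_k$ be the squared ancilla component of the $k$th vector of an orthonormal eigenbasis of $V$. Let $\omega$ be a random variable taking each of the values $\pm\Omega_k$ with probability $w_k/2$. Then

$$\mathbb E\,\omega^2=V_A,\qquad \operatorname{Var}(\omega^2)=\|g\|^2 .$$

In a bright network, all $w_k$ are positive and no eigenvector of $V_R$ is orthogonal to $g$. It follows that $V$ and $V_R$ have simple and disjoint spectra.

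On each normal mode, $S$ has eigenvalues $e^{i\omega t}$, $\omega=\pm\Omega_k$, with projectors $\frac12\begin{pmatrix}1&1/(i\omega)\\ i\omega&1\end{pmatrix}$. Jacobi's complementary minor identity for $z-S$ therefore gives

$$\Delta(z):=\frac{z^2\det(z-A)}{\det(z-S)}=M_0^2-M_1M_{-1},\qquad M_l=\mathbb E\,\frac{\omega^l\,z}{z-e^{i\omega t}} .\tag{4}$$

The same identity for $S$ gives $\det A=\det D(-t)=\det D(t)$. With $\theta=|\omega|t$, this reads

$$\delta=(\mathbb E\cos\theta)^2+\mathbb E\Big[\frac{\sin\theta}{\theta}\Big]\,\mathbb E[\theta\sin\theta].$$

If $\theta\le\Theta<\pi$, then $\sin\theta>0$ and Cauchy–Schwarz gives $\delta\ge|\mathbb Ee^{i\theta}|^2$. Projecting $e^{i\theta}$ onto the midpoint of the arc that contains it gives the lower bound in Eq. (2).

For the upper bound, let $\theta'$ be an independent copy of $\theta$. Symmetrizing gives

$$\delta=\mathbb E\Big[\cos(\theta-\theta')+\frac{(\theta-\theta')^2}{2\theta\theta'}\sin\theta\sin\theta'\Big].$$

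Put $x=(\theta-\theta')^2/4$, $y=(\theta+\theta')^2/4$ and $\psi(x)=\sin^2(\sqrt x)/x$. Since $\theta\theta'=y-x$ and $\sin\theta\sin\theta'=y\psi(y)-x\psi(x)$, we obtain

$$1-\delta=\mathbb E\Big[2xy\,\frac{\psi(x)-\psi(y)}{y-x}\Big].$$

Now $\mathbb E[2xy]=\frac18\mathbb E(\theta^2-\theta'^2)^2=\frac14t^4\|g\|^2$, and $\psi'<0$ on $[0,\Theta^2]$. The bound follows with $c_\Theta=\frac14\min_{[0,\Theta^2]}|\psi'|$. ∎

### B. Proof of the Sampling Theorem

**Part (i).** A dark mode of frequency $\Omega_k$ gives $A$ the eigenvalues $e^{\pm i\Omega_kt}$. Suppose now that the network is bright, with any number of ancillas.

Let $(q,p)\neq0$ be a complex eigenvector of $A$ with eigenvalue $z$, extended by zero on the ancillas. Then

$$S(q,p)=z(q,p)+(u,v),$$

where $u$ and $v$ are supported on the ancillas and hence orthogonal to both $q$ and $p$. Inner products are antilinear in the first argument. The real symplectic matrix $S$ preserves $\operatorname{Im}\langle q,p\rangle$, so

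$$(1-|z|^2)\operatorname{Im}\langle q,p\rangle=\operatorname{Im}\langle u,v\rangle.\tag{5}$$

*Step 1: $\rho(A)<1$ for small $t$.* Otherwise there are periods $t\to0$ with normalized eigenvectors and $|z|\ge1$. We have

$$\frac{A-1}{t}\to\begin{pmatrix}0&1\\-V_R&0\end{pmatrix}.\tag{6}$$

Along a subsequence, therefore, $(q,p)\to(f,i\nu f)$ with $f\ne0$, $V_Rf=\nu^2f$ and $\nu$ real and nonzero. Let $J$ be the block of $V$ that maps the reservoir to the ancillas. Brightness gives $Jf\ne0$. Expanding $S$ yields

$$u=-\tfrac{t^2}{2}J\big(q+\tfrac t3p\big)+O(t^4),\qquad v=-tJ\big(q+\tfrac t2p\big)+O(t^3).$$

Hence $\operatorname{Im}\langle u,v\rangle=\frac{t^4}{12}\operatorname{Im}\langle Jq,Jp\rangle+O(t^5)$. By Eq. (5),

$$\frac{1-|z|^2}{t^4}\to\frac{\|Jf\|^2}{12\|f\|^2}>0,$$

which contradicts $|z|\ge1$.

*Step 2: $|z|\ne1$ whenever $t\,\Omega_{\max}\le\pi$.* Choose units with $t=1$ and take components in a real orthonormal eigenbasis of $V$. With $\theta_k=\Omega_k\in(0,\pi]$, set

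$$c_k=\cos\theta_k,\qquad a_k=\frac{\sin\theta_k}{\theta_k},\qquad b_k=\theta_k\sin\theta_k .$$

Then

$$u_k=(c_k-z)q_k+a_kp_k,\qquad v_k=-b_kq_k+(c_k-z)p_k.\tag{7}$$

If $z=\pm1$, we get

$$0=\langle p,u\rangle-\langle v,q\rangle=\sum_k\big(a_k|p_k|^2+b_k|q_k|^2\big).$$

So $q$ and $p$ lie in the eigenspace with $\theta_k=\pi$, and one of them is a dark mode.

Now let $z=c+i\eta$ with $|z|=1$ and $\eta\ne0$. Put $Q=2zq+u$ and $P=2zp+v$. Using $a_kb_k=1-c_k^2$, Eq. (7) gives

$$(c_k-c)Q_k=i\eta u_k+a_kv_k,\qquad (c_k-c)P_k=i\eta v_k-b_ku_k.\tag{8}$$

Define $Z_k=\operatorname{Im}(\bar v_kQ_k)/\eta$. Multiplying Eqs. (8) by $\bar u_k$ or $\bar v_k$ and taking real or imaginary parts gives

$$(c_k-c)Z_k=\operatorname{Re}(\bar u_kv_k),\qquad \operatorname{Re}(\bar u_kQ_k)=a_kZ_k,\qquad \operatorname{Re}(\bar v_kP_k)=-b_kZ_k.\tag{9}$$

The last two identities involve division by $c_k-c$. They use only Eq. (7), so they extend to $c_k=c$ by continuity in $\theta_k$ at fixed $z,q_k,p_k$. Summing over $k$, and using orthogonality and Eq. (5), we find

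$$\sum_ka_kZ_k=\|u\|^2,\qquad-\sum_kb_kZ_k=\|v\|^2,\qquad\sum_kZ_k=0.\tag{10}$$

Define the continuous function $\Phi$ on $[-1,1]$ by $\Phi(\cos\theta)=(\pi/\theta-\theta/\pi)\sin\theta$. The partial fraction expansion of the cotangent gives, for $0<\theta<\pi$,

$$\Phi'(\cos\theta)=\frac2\pi+\frac{(\pi^2-\theta^2)(1-\theta\cot\theta)}{\pi\theta^2}=\frac2\pi\Big(1+\sum_{j\ge1}\frac{\pi^2-\theta^2}{j^2\pi^2-\theta^2}\Big).$$

The $j$th summand lies between $0$ and $1/j^2$. So $\Phi$ is Lipschitz with constant $\Lambda=2/\pi+\pi/3<2$. Equations (9) and (10) now give

$$2\|u\|\|v\|\le\pi\|u\|^2+\frac{\|v\|^2}{\pi}=\sum_k\big(\Phi(c_k)-\Phi(c)\big)Z_k\le\Lambda\sum_k|u_k||v_k|\le\Lambda\|u\|\|v\|.$$

This forces $\|u\|\|v\|=0$, and then $u=v=0$. By Eq. (8), $q$ and $p$ only have components with $c_k=c$. The cosine is injective on $(0,\pi]$, so one of them is a dark mode, a contradiction.

Since $\rho(A)$ is continuous in $t$, Steps 1 and 2 prove (i).

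**Part (ii).** Take $t=1$ and $\pi<\vartheta<\min(\Theta,2\pi)$. Consider the complete graph with couplings $\vartheta^2/N$ and zero on-site frequencies. Its normal frequencies are $0$ and $\vartheta$. On uniform reservoir positions and momenta, $A$ acts as

$$\Big(1-\frac1N\Big)\begin{pmatrix}1&1\\0&1\end{pmatrix}+\frac1N\begin{pmatrix}\cos\vartheta&\vartheta^{-1}\sin\vartheta\\-\vartheta\sin\vartheta&\cos\vartheta\end{pmatrix}.$$

Since $\sin\vartheta<0$, one eigenvalue is $1+\sqrt{\vartheta|\sin\vartheta|/N}+O(1/N)$. This exceeds $1$ for large $N$.

Spring networks with all frequencies and couplings positive form an open set of symmetric matrices whose closure contains this example. Bright matrices are dense, so a small perturbation proves (ii).

**Part (iii).** For $z=e^{i\phi}$, put $X_l=\mathbb E[\omega^l\cot\frac{\phi-\omega t}{2}]$. Equation (4) becomes

$$4\Delta=1-X_0^2+X_1X_{-1}-2iX_0 .$$

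At $\phi=\Omega_jt+\epsilon$, the hypothesis gives $X_l=(w_j\Omega_j^l+w_k\Omega_k^l)/\epsilon+O(1)$. So $4\epsilon^2\Delta$ is analytic at $\epsilon=0$, with value

$$w_jw_k\frac{(\Omega_j-\Omega_k)^2}{\Omega_j\Omega_k}>0$$

and imaginary part $-2(w_j+w_k)\epsilon+O(\epsilon^2)$. Hence $d\arg\Delta/d\phi<0$ for small $\epsilon\ne0$.

On the other hand, $d\arg(z-\lambda)/d\phi=\operatorname{Re}[z/(z-\lambda)]$. This equals $1/2$ if $|\lambda|=1$ and exceeds $1/2$ if $|\lambda|<1$. If $\rho(A)\le1$, the definition of $\Delta$ would give $d\arg\Delta/d\phi\ge2+n-N=1$ at all but finitely many points. This is a contradiction. ∎

### C. Proof of the No-go Theorem

Consider the finite Blaschke product

$$\frac{\det(z-A)}{\det(1-zA)}=\sum_{j\ge0}\beta_jz^j .$$

It is analytic on the closed unit disc and has modulus one on the circle. Its coefficients are therefore real numbers with $\sum_j\beta_j^2=1$ and $\beta_0=\delta$. By the Cayley–Hamilton theorem, $\sum_j\beta_jA^j=0$.

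By Eq. (1), two histories give the same state whenever there is a vector $e\in\mathbb R^2$ with

$$\xi(s_j)-\xi(s_j')=\beta_j\,e\quad\text{for all }j.\tag{11}$$

For affine $\xi$, take $s_j=-s_j'=\beta_j$. For phase encoding, take $s_j=-s'_j$ with $\sin(\gamma s_j)=\beta_j\sin\gamma$. Then $|s_0|\ge|\delta|\sin(\gamma)/\gamma\ge2|\delta|/\pi$.

For a general $\xi$, which we may assume nonconstant, we use Hopf's theorem [15]: *if a compact connected planar set has no chord of length $a$ and none of length $b$ parallel to a given line, then it has no such chord of length $a+b$.*

Apply it to the curve $\xi([-1,1])$, in the direction of one of its nonzero chords. The missing lengths form an open set $O\subsetneq(0,\infty)$ that is closed under addition.

Suppose $\inf O=0$, and let $x>0$. Choose an open interval $I\subset O\cap(0,x)$ and an element $a\in O$ smaller than the length of $I$. Then $x\in I+ma\subset O$ for some positive integer $m$. This would give $O=(0,\infty)$, so in fact $\inf O>0$.

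Hence there is $e\ne0$ such that $\beta e$ is a difference of two points of the curve for all $|\beta|\le1$. Equation (11) can then be solved, and we may take

$$E(x)=\tfrac12\min\{|y-y'|:\ \|\xi(y)-\xi(y')\|\ge x\|e\|\}.$$

This is positive by uniform continuity of $\xi$.

Any readout errs by at least $|s_0-s_0'|/2$ on one of the two histories. Lemma 1 then gives the last claim. ∎

The argument for affine $\xi$ also applies to a linear fluctuation encoding, with $A$ replaced by the map $X\mapsto AXA^\top$ on symmetric matrices. That map has determinant $\delta^{2n+1}$, which gives the lower bound quoted in the Discussion.

### D. Proof of Lemma 2

**Expansion of the eigenvalues.** Put $\tau=it$ and allow it to be complex. The matrix $(A-1)/\tau$ is entire. By Eq. (6), its eigenvalues at $\tau=0$ are the $2n$ distinct nonzero numbers $\nu_a$ whose squares are eigenvalues of $V_R$. Near $\tau=0$ we can therefore write

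$$\lambda_a=e^{\tau\mu_a(\tau)},\qquad\mu_a\text{ analytic},\qquad\mu_a(0)=\nu_a .$$

We claim that there are numbers $\kappa_a\ne0$ and $\chi_a$ such that, dropping the index,

$$\mu=\nu+\kappa\tau^2-\tfrac12\kappa\nu\,\tau^3+\chi\tau^4+\Big(\tfrac7{60}\kappa\nu^3+\tfrac1{60}V_A\kappa\nu-\tfrac12\kappa^2-\chi\nu\Big)\tau^5+O(\tau^6).\tag{12}$$

Since $\nu\ne\pm\Omega_k$, the number $z=e^{\tau\mu}$ is not an eigenvalue of $S$ for small $\tau\ne0$. Equation (4) then gives $M_0^2=M_1M_{-1}$. Set

$$x=\tau\mu,\qquad Y=\tau^2V_A,\qquad G(\mu)=\mathbb E\frac1{\mu^2-\omega^2}=\frac{\det(\mu^2-V_R)}{\det(\mu^2-V)},\qquad\Gamma=\frac{G(\mu)}{\tau^2}.$$

Insert

$$\frac1{1-e^{-y}}=\frac1y+\frac12+\frac y{12}-\frac{y^3}{720}+O(y^5),\qquad y=\tau(\mu-\omega),$$

into $M_l$, and use the symmetry $\omega\to-\omega$. This gives

$$M_0=x\Gamma+e_0,\qquad\tau M_1=x^2\Gamma-e_1,\qquad M_{-1}/\tau=\Gamma+e_{-1},$$

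where, up to $O(\tau^4)$,

$$e_0=\frac12+\frac x{12}-\frac{x^3+3xY}{720},\qquad e_1=1+\frac Y{12},\qquad e_{-1}=-\frac1{12}+\frac{3x^2+Y}{720}.$$

In $M_0^2=M_1M_{-1}$ the terms in $\Gamma^2$ cancel exactly. What remains is

$$\begin{aligned}-6\Gamma&=\frac{6(e_0^2+e_1e_{-1})}{e_1+2xe_0-x^2e_{-1}}=\frac{1+\frac x2+\frac{x^2}{15}-\frac{x^3}{120}-\frac Y{30}-\frac{xY}{40}}{1+x+\frac{x^2}4+\frac Y{12}}+O(\tau^4)\\[2pt]&=1-\frac x2+\frac{19x^2}{60}-\frac{x^3}5-\frac{7Y}{60}+\frac{2xY}{15}+O(\tau^4).\end{aligned}$$

The function $\zeta=-6G(\mu)$ has a simple zero at $\mu=\nu$. Its local inverse is $\mu=\nu+\kappa\zeta+\kappa'\zeta^2+O(\zeta^3)$ with $\kappa\ne0$. Since $\zeta=\tau^2+O(\tau^3)$, we have $x=\nu\tau+\kappa\tau^3+O(\tau^4)$, and so

$$\zeta=\tau^2-\frac\nu2\tau^3+\frac{19\nu^2-7V_A}{60}\tau^4+\Big(\frac{2V_A\nu}{15}-\frac\kappa2-\frac{\nu^3}5\Big)\tau^5+O(\tau^6).$$

Substitution gives Eq. (12), with $\chi=\kappa'+\kappa(19\nu^2-7V_A)/60$.

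**The exponents contain no cube.** Regard the $\mu_a$ as elements of the additive group of power series in $\tau$. Suppose there are series $\mu_*$ and $d_1,d_2,d_3\neq0$ such that all the series

$$\mu_*+\epsilon_1d_1+\epsilon_2d_2+\epsilon_3d_3,\qquad\epsilon\in\{0,1\}^3,$$

are among the $\mu_a$, with repetitions allowed. Then each coefficient in Eq. (12) is an affine function of $\epsilon$. In particular,

$$\nu=\nu_*+\sum_ix_i\epsilon_i,\qquad\kappa=\kappa_*+\sum_iy_i\epsilon_i .$$

Each $x_i$ is nonzero, because different $\mu_a$ have different constant terms.

A function on $\{0,1\}^3$ has a unique multilinear expansion. Since $\kappa\nu$ is affine, $x_iy_j+x_jy_i=0$ for $i\ne j$. The three ratios $y_i/x_i$ are thus pairwise opposite, so all vanish and $\kappa=\kappa_*\ne0$ is constant.

Since $\chi$ is affine too, the coefficient of $\epsilon_1\epsilon_2\epsilon_3$ in the $\tau^5$ term of Eq. (12) is $\frac7{10}\kappa_*x_1x_2x_3\ne0$. That term is therefore not affine, a contradiction.

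**Counting sums.** Let $X$ be a set of $m$ of the series $\mu_a$, and let $M=|X+X|$. Suppose that $m^4>(2M)^3$.

For $X'\subset X$ of size $k$, let $R(d)$ count the $x\in X'$ with $x+d\in X'$. The sum $\sum_dR(d)^2$ counts the solutions of $x_1+x_2=x_3+x_4$ in $X'$, so it is at least $k^4/M$ by Cauchy–Schwarz. Also $R(0)=k$ and $\sum_dR(d)=k^2$. If $k^2\ge2M$, some $d\ne0$ therefore has

$$R(d)\ge\frac{k^2}{M}-1\ge\frac{k^2}{2M}.$$

Applying this twice gives $d_1,d_2\ne0$ such that $X_1=X\cap(X-d_1)$ and $X_2=X_1\cap(X_1-d_2)$ satisfy

$$|X_1|\ge\frac{m^2}{2M},\qquad|X_2|\ge\frac{m^4}{(2M)^3}>1.$$

Two distinct elements $\mu_*$ and $\mu_*+d_3$ of $X_2$ produce a forbidden cube. Hence $|X+X|\ge m^{4/3}/2$.

**Coupling to the input.** Near $t=0$, choose analytic left eigenvectors with $\ell_a(0)=(i\nu_af_a,f_a)$, where $V_Rf_a=\nu_a^2f_a$. Expanding $B$ gives

$$\ell_a^\top B=(f_a^\top g)\,\big(t+O(t^2),\ \tfrac12t^2+O(t^3)\big),\qquad f_a^\top g\ne0 .$$

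The entries $\Sigma_{11}$, $\Sigma_{12}$ and $\Sigma_{22}$ thus enter $\ell_a^\top B\Sigma B^\top\ell_b$ with factors of exact orders $t^2$, $t^3$ and $t^4$. As $\Sigma\ne0$, this function is not identically zero.

**Continuation in the period.** The discriminant of the characteristic polynomial of $(A-1)/\tau$ is entire and nonzero at the origin. The complement of its discrete zero set is connected. Cover it by countably many discs contained in it. For each disc, continue all eigenvalues and spectral projectors $\Pi_a$ analytically from the origin along one fixed path.

On each disc, consider the functions $\Pi_aB\Sigma B^\top\Pi_b^\top$, and the functions $\lambda_a\lambda_b-\lambda_c\lambda_d$ for which $\mu_a+\mu_b\ne\mu_c+\mu_d$ as power series. None vanishes identically, so together they have countably many zeros. Outside these zeros, the zeros of the discriminant and $t=0$, statements (a)–(c) hold. ∎

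### E. Proof of the Universality Theorem

Remove from $(0,\pi/\bar\Omega)$ the exceptional periods of Lemma 2 for all members of the family. This is a countable set. Fix a remaining period and a member.

By the Sampling Theorem and Lemma 1, $0<|\lambda_a|<1$ for all $a$. For a real bounded sequence $u$, define

$$T(u)=\sum_ju_jA^jB\Sigma B^\top(A^\top)^j,\qquad\hat u(z)=\sum_ju_jz^j .$$

Equation (1) reads $\sigma(s)=\sigma(0)+T(s)$. Moreover,

$$\ell_a^\top T(u)\ell_b=(\ell_a^\top B\Sigma B^\top\ell_b)\,\hat u(\lambda_a\lambda_b).$$

By Lemma 2(c), if $T(u)=0$ then $\hat u$ vanishes at every product $\lambda_a\lambda_b$.

**Many zeros away from the circle.** Order the numbers $d_a=1-|\lambda_a|$ decreasingly. Lemma 1 with $\Theta=t\bar\Omega$ gives

$$\sum_ad_a\ge1-\prod_a|\lambda_a|=1-\delta\ge c_0:=c_\Theta t^4g_0^2 .$$

The $2n$ products $\lambda_1\lambda_b$ are distinct and lie in $|z|\le1-d_1$. By Lemma 2(b), for each $m$ at least $m^{4/3}/2$ distinct products lie in $|z|\le1-d_m$. Set

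$$W=\max\Big(2nd_1,\ \max_m\tfrac12m^{4/3}d_m\Big),\qquad m_0=\lceil n^{3/4}\rceil .$$

Using $d_m\le W/(2n)$ for $m\le m_0$ and $d_m\le2Wm^{-4/3}$ for $m>m_0$, we get

$$c_0\le\frac{m_0W}{2n}+6Wm_0^{-1/3}\le7Wn^{-1/4}.$$

Consequently there are $d\in(0,1)$ and $K$ distinct products in $|z|\le1-d$ with

$$Kd\ge W\ge\frac{c_0n^{1/4}}7,\qquad K\le n(2n+1)\le3n^2 .$$

**Small Taylor coefficients.** Let $T(u)=0$ and $\|u\|_\infty\le1$, and put $R=1-d/2$. The function $\zeta\mapsto\hat u(R\zeta)$ is bounded by $2/d$ on the unit disc. It has $K$ distinct zeros in $|\zeta|\le(1-d)/R\le R$.

On $|\zeta|=\frac12$, the Blaschke factor of each such zero has modulus at most

$$\frac{\frac12+R}{1+\frac R2}\le1-\frac d6 .$$

Dividing by these factors and applying the maximum principle gives $|\hat u(R\zeta)|\le(2/d)e^{-Kd/6}$ on that circle. Cauchy's estimate, with $R\ge\frac12$ and $1/d\le3n^2/W$, then yields

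$$|u_j|\le4^j\,\frac{6n^2}W\,e^{-W/6}\le C\,4^je^{-cn^{1/4}},\tag{13}$$

where $C$ and $c$ depend only on $c_0$.

**Construction of the readouts.** The matrix entries of $T$ span a finite-dimensional subspace $\mathcal E\subset\ell^1$, whose annihilator in $\ell^\infty$ is $\ker T$. By the Hahn–Banach theorem, the $\ell^1$ distance from the $j$th coordinate vector to $\mathcal E$ equals

$$\sup\{|u_j|:\ T(u)=0,\ \|u\|_\infty\le1\}.$$

A nearest element of $\mathcal E$ is a linear function of $T(s)=\sigma(s)-\sigma(0)$. By Eq. (13), it satisfies Eq. (3). This proves (i).

By the Stone–Weierstrass theorem, $F$ is within $\varepsilon/2$ of a polynomial $\mathcal P(s_0,\dots,s_k)$. This polynomial is Lipschitz on $[-2,2]^{k+1}$. By (i), the readout $h=\mathcal P(L_0,\dots,L_k)$ has error below $\varepsilon$ for all members with $n$ large enough. This proves (ii).

Finally, both squeezed encodings have $\sigma_A(s_j)=\sigma_0+\gamma s_j\Sigma+O(\gamma^2)$, with $\Sigma\ne0$ independent of $\gamma$. Exclude the exceptional periods for this $\Sigma$. For a fixed network, $(\sigma(s)-\sigma(0))/\gamma\to T(s)$ uniformly on $\mathcal U$ as $\gamma\to0$. Substituting this quotient for $T(s)$ in the readout just constructed proves the last assertion. ∎
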